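# A Sharp Sample-Size Threshold for Variable Selection with Power Series Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-stage method of Matsui, Kumagai, Kanamori, Nishikimi and Kanamori fits an estimator with a power series kernel and then rescales its inputs under an $\ell_1$ penalty. It is selection consistent in fixed dimension. We determine how far this extends to growing dimension $d$, for regression on the hypercube with interactions of order at least $m\ge2$. There is a sharp threshold $n^*\asymp d^{m-1}$ with an explicit constant. Below it, every permutation-invariant power series kernel fails along the entire regularization path, under mild conditions on the kernel and the ridge. Above it, an interpolating first stage gives exact recovery, although that first stage converges to the zero function. For the target $\theta x_1x_2$ with noise variance $\sigma^2$, the threshold is $(2/3)^{3/2}(1+\sigma^2/\theta^2)d$. Running the second stage on fresh data lowers the exponent of the optimal kernel from $m-1$ to exactly $(m-1)/2$.

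## 1 Introduction

Variable selection matters most when there are many candidate variables, and kernels are attractive when these variables act only through interactions. Matsui et al. [1] combined kernel estimation with the non-negative garrote (NNG). They proved selection consistency for power series kernels, assuming that the dimension is fixed and that the first stage is consistent in the RKHS norm. The linear NNG remains consistent in almost exponentially large dimension, given a suitable initial estimator [4]. One may ask whether a well-chosen power series kernel allows the same.

We show that it does not, throughout the usual range of ridge parameters, and we find the exact limit. The lower bound allows the kernel to depend on the dimension, the sample size and the signal strength. It also allows an oracle to choose the $\ell_1$ penalty after seeing the data. An explicit kernel attains the bound, including its constant, without a consistent first stage. The obstruction comes from using one sample in both stages: with two independent samples, roughly the square root of the sample size suffices.

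Section 2 describes the model and Section 3 the estimator. Section 4 states the theorems. Section 5 gives examples, one of which shows that the upper restriction on the ridge cannot be dropped. Section 6 concludes. The theorems are proved in the appendices.

### 1.1 Related Work

The NNG is due to Breiman [2]. Its consistency in linear models was studied in [3, 4]. Wainwright's threshold for the Lasso [5] is the model for the type of statement proved here. In nonparametric regression with a fixed number of relevant variables, exhaustive search needs only on the order of $\log d$ observations [6], so our lower bound concerns the method and is not information-theoretic.

Liu and Ruan [7] recover pure interactions of order $m$ from about $d^{2(m-1)}\log d$ observations by optimizing coordinate weights. The closest result is that of Zhu, Davis, Drusvyatskiy and Fazel [8]. They show that derivative-based scores of a kernel ridge fit detect such interactions on the hypercube when $n=d^{m-1+\delta}$, before the fit can predict them. Thus the exponent $m-1$, as a sufficient condition, and the phenomenon of selection before prediction appear in [8] for a different procedure. What is new here is a converse over a whole class of kernels, its exact constant, and the halving of the exponent by sample splitting.

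We use the principle that the high-degree part of a kernel matrix acts as an additional ridge, as in Ghorbani et al. [9].

## 2 Problem Setup

For $T\subset[d]$ write $x^T=\prod_{j\in T}x_j$. Transposes are written $\top$. We observe $n$ independent pairs
$$y_i=f^*(x_i)+\varepsilon_i,\qquad x_i\sim\mathrm{Unif}\{\pm1\}^d,\qquad \varepsilon_i\sim N(0,\sigma^2),$$
with $\varepsilon_i$ independent of $x_i$ and $\sigma>0$. Halving the coordinates places the data in $[-\frac12,\frac12]^d$, which satisfies the contraction condition of [1].

Fix $m\ge2$, $S=\{1,\dots,s\}$ and the target
$$f^*(x)=\sum_{T\subset S,\ |T|\ge m}\theta_Tx^T .$$
Put $\theta_T=0$ for all other $T$. Define
$$\tau^2=\sigma^2+\sum_T\theta_T^2,\qquad 
\Delta=\min_{\emptyset\ne B\subset S}\ \frac1{|B|}\sum_{|T|=m,\ T\cap B\ne\emptyset}\theta_T^2. \tag{1}$$
We assume $\Delta>0$, that is, every variable in $S$ takes part in an interaction of order $m$.

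Let $N_j=\binom dj$ and $N=N_m$. Throughout, $n,d\to\infty$ with $n=O(d^{m-1})$. For the positive results, a larger sample can be subsampled. "W.h.p." means with probability tending to one.

## 3 Adaptive Scaling with Power Series Kernels

### 3.1 The Two-Stage Estimator

A power series kernel is $k(x,z)=\sum_{\alpha\in\mathbb N_0^d}v_\alpha x^\alpha z^\alpha$ with summable $v_\alpha\ge0$. Let $K$ be its Gram matrix and $\langle\cdot,\cdot\rangle_n$ the empirical inner product. For regression, Algorithm 1 of [1] is as follows.

**Step 1.** With $\ell=n\lambda$ and $R=(K+\ell I)^{-1}$, set $\hat f=\sum_i(Ry)_i\,k(x_i,\cdot)$.

**Step 2.** With $\hat f_\xi(x)=\hat f(\xi\circ x)$, maximize
$$G(\xi)-\eta\|\xi\|_1\quad\text{over }\xi\in[0,1]^d,\qquad G(\xi)=\langle y,\hat f_\xi\rangle_n-\tfrac12\|\hat f_\xi\|_n^2 .$$

A *solution* is a global maximizer, and its support is the selected set. We allow $\lambda=0$, which gives the minimum-norm interpolant. Under the assumptions below, $R$ exists w.h.p.

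### 3.2 Power Series Kernels on the Hypercube

Let $\mathrm{odd}(\alpha)=\{j:\alpha_j\text{ is odd}\}$ and $w_T(\xi)=\sum_{\mathrm{odd}(\alpha)=T}v_\alpha\xi^\alpha$. On the hypercube,
$$k(x,\xi\circ z)=\sum_Tw_T(\xi)x^Tz^T.$$
If $v_\alpha$ is invariant under permutations of the coordinates, then $w_T(\mathbf 1)=w_{|T|}$ depends only on $|T|$. We call $\mu_j=N_jw_j$ the mass of degree $j$, and put $\bar\mu=\sum_{j\ge1}\mu_j$.

Let $\chi_T=(x_i^T)_{i\le n}\in\mathbb R^n$, and define
$$b_T=w_{|T|}\chi_T^\top Ry,\qquad c_T=\chi_T^\top y/n,\qquad \pi_T(\xi)=w_T(\xi)/w_{|T|}\in[0,\xi^T],$$
with $0/0=0$. Then $\hat f_\xi(x)=\sum_T\pi_T(\xi)b_Tx^T$ on the hypercube.

The positive results use the kernel
$$k_m(x,z)=\frac1N\sum_{|T|=m}x^Tz^T .$$

## 4 Theoretical Results: The Threshold for Selection Consistency

The kernel and $\lambda$ are deterministic and may depend on $n$, $d$ and the model.

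**Assumption 1.** The weights $v_\alpha$ are permutation invariant, $\bar\mu>0$, and $\sum_{j>d-m}\mu_j\le\bar\mu/n^2$.

**Assumption 2.** (a) $\lambda\le n^{-c_0}\bar\mu$ for a fixed $c_0\in(0,1]$. (b) $n\lambda+\sum_{j\ge m}\mu_j\ge n^{-o(1)}\bar\mu$.

The last part of Assumption 1 only concerns monomials that involve almost all $d$ variables. Assumption 2(b) holds for every kernel if $\lambda\ge\bar\mu/n$. It holds for every $\lambda\ge0$ if a fixed fraction of $\bar\mu$ lies in degrees $m$ and higher.

Let $g(u)=u-u^2/2$, and define
$$\gamma_m=\max_{0<\rho\le1}\frac{g(\rho^m)}{\rho}=\frac m{2m-1}\Big(\frac{2m-2}{2m-1}\Big)^{1-1/m},\qquad 
n^*=\frac{\gamma_m\tau^2}{\Delta}\cdot\frac1d\binom dm .$$
The maximum is attained at $\rho^m=\frac{2m-2}{2m-1}$, and $\frac12<\gamma_m\le\gamma_2<0.55$. Fix $\epsilon\in(0,1)$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $n\le(1-\epsilon)n^*$. Then w.h.p. there is no $\eta\ge0$ for which Step 2 has a solution with support $S$.*

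**Theorem 2.** *Let $k=k_m$, $0\le\lambda\le n^{-2}$ and $\eta=(1+\epsilon/2)\gamma_m\tau^2/d$. If $n\ge(1+\epsilon)n^*$, then w.h.p. $\mathbf 1_S$ is the unique solution. At the same time, $\mathbb E_x\hat f(x)^2=O_P(1/d)$.*

The choices in Theorem 2 satisfy both assumptions, so $n^*$ is the exact threshold for the class.

The constant has a simple origin. If $\hat f$ interpolates and has degree $m$, the dense point $\rho\mathbf 1$ gains $\tau^2g(\rho^m)$ at a cost of $\eta\rho d$. The weakest group of relevant variables gains about $\Delta n/N$ per variable. A suitable $\eta$ exists when the second rate exceeds the first. Theorem 1 shows that no mixture of other degrees improves this balance.

**Theorem 3.** *Let $k=k_m$ and $\lambda=n^{-1/2}$, and compute $G$ in Step 2 from a second, independent sample of size $n$.*

*(i) If $n\ge d^{(m-1)/2+\epsilon}$ and $\eta=\Delta n/(2N(1+\sqrt n))$, then w.h.p. $\mathbf 1_S$ is the unique solution.*

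*(ii) If $n=o(d^{(m-1)/2})$, then w.h.p. no $\eta\ge0$ gives a solution with support $S$.*

This kernel and ridge also satisfy Assumptions 1 and 2. The improvement over Theorem 1 is therefore due to splitting alone.

## 5 Examples

### 5.1 Standard Kernels

For the exponential kernel $\exp(\gamma x^\top z)$, the weights $w_j=\cosh^d\gamma\,\tanh^j\gamma$ decrease in $j$. Hence $\sum_{j>d-m}\mu_j\le d^m\bar\mu/N_{\lfloor d/2\rfloor}$, and Assumption 1 holds for every sequence $\gamma>0$. It also holds for polynomial kernels of degree at most $d-m$. For $\gamma=1/d$ we have $\mu_j\to1/j!$, so Assumption 2 allows all $0\le\lambda\le n^{-c_0}$.

For $f^*=\theta x_1\cdots x_m$ we have $\Delta=\theta^2/m$, and so
$$n^*=\gamma_m\Big(1+\frac{\sigma^2}{\theta^2}\Big)\binom{d-1}{m-1}.$$

### 5.2 Assumption 2(a) Cannot Be Dropped

The following degenerate kernel makes Step 2 perform an exhaustive search.

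**Proposition 1.** *Let $f^*=\theta x_1\cdots x_m$, $\log d=o(n)$, $\lambda=1/n$, and*
$$k(x,z)=\frac1d\sum_jx_j^2z_j^2+\omega\sum_{|T|=m}x^Tz^T .$$
*There are a deterministic $\omega>0$, depending on $n$, $d$ and the model, and a data-dependent $\eta$ such that w.h.p. $\mathbf 1_S$ is the unique solution.*

*Proof.* First take $\omega=0$. Let $\bar y$ be the sample mean and $b=n\bar y/(n+1)$, which is almost surely nonzero. Then $Ry=y-b\mathbf 1$ and $\hat f_\xi=b\|\xi\|_2^2/d$ on the hypercube. With $\eta=\bar yb/d-mb^2/d^2>0$, the objective is
$$\frac{b^2}{2d^2}\Big(m^2-(\|\xi\|_2^2-m)^2\Big)-\eta\sum_j\xi_j(1-\xi_j).$$
Its maximizers are the indicators of $m$-sets, and it decreases at least linearly near each of them.

As $\omega\to0$ the objective converges in $C^1$. So for small $\omega$, every solution is such an indicator. Up to a term that does not depend on $T$, the value at $\mathbf 1_T$ is
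$$\omega n\,\langle y-b,\chi_T\rangle_n\,\langle y-bm/d,\chi_T\rangle_n+O(\omega^2).$$
We have $b=o_P(1)$ and, by a union bound, $\max_{|T|=m}|c_T-\theta_T|=o_P(1)$. Thus w.h.p. $T=S$ is the unique maximizer for all $\omega$ below a positive random level. Choose a deterministic $\omega$ that lies below this level w.h.p. ∎

## 6 Concluding Remarks

For interactions of order $m$, the consistency theorem of [1] extends to growing dimension exactly as far as $n\sim n^*$, within Assumptions 1 and 2. Consistency of the first stage is unnecessary, while reuse of the sample is costly.

As in [1], the results concern global solutions of a non-convex problem, and we make no claim about local optimization methods. We have treated regression on the hypercube only. Continuous designs, targets with lower-order terms, and the removal of Assumption 2(b) remain open.

## Appendix A. Some Properties of Random Characters

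Let $X$ be the $n\times d$ design matrix. Let $\Phi_j$ have the columns $\chi_T$, $|T|=j$, and put $\Gamma_j=\Phi_j\Phi_j^\top/N_j$. Then $K=\sum_j\mu_j\Gamma_j$.

Unmarked norms are Euclidean or operator norms, and $c,C$ are positive constants. A *fixed* set does not depend on $d$. We write $Z\prec a$ if $Z=O_P(n^{r}a)$ for every $r>0$. Since $n=O(d^{m-1})$, the bound $Z\prec d^{-c}a$ implies $Z=o_P(a)$.

We use Hoeffding's inequality, hypercontractivity, the Efron–Stein inequality, the matrix Chernoff and Bernstein inequalities [13], and three further results.

**(F1)** [10, Theorem 5.62]. Let $\psi_1,\dots,\psi_n\in\mathbb R^p$, $p\ge n$, be independent and isotropic with $\|\psi_i\|^2=p$. Put $\mathfrak m=p^{-1}\mathbb E\max_i\sum_{i'\ne i}(\psi_i^\top\psi_{i'})^2$. Then
$$\mathbb E\big\|(\psi_i^\top\psi_{i'}/p)_{i,i'}-I\big\|\le C\sqrt{\mathfrak m\log n/p}.$$

**(F2)** [11, Theorem 1.3]. Take a fixed number $i$ of independent $d'\times n$ random sign matrices. Form the $(d')^i\times n$ matrix of all entrywise products of one row from each. Its norm is at most $C((d')^{i/2}+n^{1/2})$ with probability at least $1-e^{-cd'}$.

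**(F3)** Latała's inequality, in the form of [12, Theorem 1.4]. Let $Y$ be a homogeneous multilinear polynomial of degree $r$ in independent signs, with symmetric coefficient array $\mathsf A$. For $p\ge2$,
$$\|Y\|_{L^p}\le C_r\sum_{\mathcal P}p^{|\mathcal P|/2}\|\mathsf A\|_{\mathcal P}.$$
Here $\mathcal P$ runs over the partitions of $[r]$, and $\|\mathsf A\|_{\mathcal P}$ is the norm of $\mathsf A$ as a multilinear form with one Euclidean argument per block.

**Lemma 1.**

*(a) If the columns of $\Phi$ are the $\chi_T$ for a deterministic family of at most $n/\log^2n$ sets, then $\|\Phi^\top\Phi/n-I\|=o_P(1)$.*

*(b) For fixed $j$, $\|\Gamma_j\|\prec1+n/N_j$. For fixed $j\ge m$, $\|\Gamma_j-I\|\prec\sqrt{n/N_j}$.*

*(c) Under Assumption 1, $\|\sum_{j\ge m}\mu_j(\Gamma_j-I)\|\prec\bar\mu(d^{-1/2}+n^{-1})$.*

*Proof.* The rows of $\Phi$ are independent isotropic sign vectors. Matrix Chernoff gives (a), and gives the first part of (b) when $N_j\le n^2$. When $N_j>n^2$, use
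$$\mathbb E\|\Gamma_j-I\|_F^2\le n^2/N_j. \tag{2}$$
The second part of (b) is (F1), since hypercontractivity gives $\mathfrak m\le n^{1+o(1)}$.

For (c), apply (b) to $m\le j\le2m$. This also covers $d-j$, because $\Gamma_{d-j}$ is conjugate to $\Gamma_j$ by a diagonal sign matrix. Use (2) for $2m<j<d-2m$, and $\|\Gamma_j-I\|\le n$ for $j>d-m$. ∎

**Lemma 2.** *Let $F,V$ be disjoint fixed sets. Suppose that $u=u(X)\in\mathbb R^n$ is unchanged by permutations of the columns of $X$ outside $F$. Then*
$$u^\top\chi_V=O_P\big(\|u\|\sqrt{1+n/d^{|V|}}\big).$$

*Proof.* The case $V=\emptyset$ is trivial. Otherwise let $i=|V|$. Choose $i$ disjoint blocks of size $\lfloor d/2i\rfloor$ outside $F$, each containing one element of $V$. By (F2), w.h.p. the average of $(u^\top\chi_{V'})^2$ over the transversals $V'$ of these blocks is at most $C\|u\|^2(1+n/d^i)$. The ratios $u^\top\chi_{V'}/\|u\|$ all have the same law. Markov's inequality for a random transversal finishes the proof. ∎

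**Lemma 3.** *Let $a\in\mathbb R^n$ be deterministic, and put $Z_T=(a^\top\chi_T)^2-\|a\|^2$. Fix $i,j\ge1$. Let $\mathsf Z$ be the matrix indexed by $|U|=i$ and $|V|=j$ with entries $Z_{U\cup V}1\{U\cap V=\emptyset\}$. Then*
$$\mathbb E\|\mathsf Z\|^4\le Cd^{2(i+j)}\big(\|a\|_2^8/d+\|a\|_4^8\big).$$

*Proof.* We have $\|\mathsf Z\|^4\le\sum\mathsf Z_{UV}\mathsf Z_{U'V}\mathsf Z_{U'V'}\mathsf Z_{UV'}$. Expand each factor as a sum over pairs of distinct observations. If $U,U',V,V'$ are pairwise disjoint, a term has nonzero mean only when its four pairs coincide. The mean of the product is then at most $8\|a\|_4^8$. There are $O(d^{2(i+j)-1})$ other quadruples. By Hölder's inequality and hypercontractivity, each contributes at most $C\|a\|_2^8$. ∎

**Lemma 4.** *Let $M=M(X)$ be a symmetric matrix that is unchanged by permutations of the columns of $X$. For fixed $T$ with $|T|\ge m$,*
$$\chi_T^\top My=\theta_T\operatorname{tr}M+O_P(n^{1-c}\|M\|),\qquad y^\top My=\tau^2\operatorname{tr}M+O_P(n^{1-c}\|M\|).$$

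*Proof.* Given $X$, both $\chi_T^\top M\varepsilon$ and $\varepsilon^\top M\varepsilon-\sigma^2\operatorname{tr}M$ are centered with variance $O(n\|M\|^2)$.

Let $T\ne T'$, say with $j\in T'\setminus T$. Lemma 2 with $V=\{j\}$ and $u=\chi_{T'\setminus\{j\}}\circ M\chi_T$ gives $\chi_{T'}^\top M\chi_T=O_P(\|M\|\sqrt{n+n^2/d})$.

It remains to treat $\chi_T^\top M\chi_T$. Put $j=|T|$. Let $W$ be the Frobenius Gram matrix of the matrices $\chi_U\chi_U^\top-I$, $|U|=j$, so that $W_{UV}=(\chi_U^\top\chi_V)^2-n$. Then
$$\sum_{|U|=j}(\chi_U^\top M\chi_U-\operatorname{tr}M)^2\le\|W\|\,\|M\|_F^2\le n\|W\|\,\|M\|^2 .$$
The diagonal of $W$ is at most $n^2$. The entries with $U\ne V$ and $U\cap V\ne\emptyset$ have total Frobenius norm $O_P(nN_jd^{-1/2})$. Lemma 3 with $a=\mathbf 1$ bounds the rest. Hence
$$\|W\|/N_j=O_P(nd^{-1/4}+n^{1/2}).$$
Conclude by symmetry in $U$, as in Lemma 2. ∎

## Appendix B. Some Properties of the First-Stage Estimator

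Assumptions 1 and 2 are in force here and in Section C.1. Multiplying $k$ and $\lambda$ by one constant does not change $\hat f$, so we normalize
$$\ell+\sum_{j\ge m}\mu_j=1 .$$
Then $\bar\mu\prec1$, and Lemma 1 gives
$$\Big\|K+\ell I-I-\sum_{j<m}\mu_j\Gamma_j\Big\|\prec d^{-1/2}+n^{-1},\qquad\|R\|\le1+o_P(1). \tag{3}$$
Define
$$H=KR,\qquad D=\operatorname{tr}H,\qquad\eta_0=\frac D{nd}\le\frac1d,\qquad t=\frac{\operatorname{tr}R}n,\qquad\beta_T=w_{|T|}\|R\chi_T\| .$$
Let $\nu\le\mu_m$ be the sum of $v_\alpha$ over all $\alpha$ with exactly $m$ nonzero entries, all odd. We write $b_j$ for $b_{\{j\}}$, and similarly for other quantities.

### B.1 Size of the Coefficients

**Lemma 5.** *W.h.p. $D\ge n^c$. Also $\mu_m=O_P(d\eta_0)$ and $nw_m=O_P(\eta_0)$. For a fixed set $T$ of size $j$, the following hold.*

*(a) If $j=1$, then $b_T=O_P(\beta_T)$.*

*(b) If $j\ge2$, then $b_T/\sqrt n=o_P(\eta_0)$. If moreover $T\not\subset S$, then $b_T^2=o_P(\eta_0)$.*

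*(c) If $j>m$, then $b_T=o_P(\eta_0)$.*

*(d) For all $j$, $b_T=o_P(1)$ and $|b_T|(|b_T|+|c_T|+n^{-1/2})=o_P(d\eta_0)$.*

*Proof.* Let $K'$ be the sum of $\mu_j\Gamma_j$ over some set of degrees, with total mass $\mu'$ and smallest $N_j$ equal to $N'$. Since $\ell\le1$,
$$D\ge\operatorname{tr}K'(K'+I)^{-1}\ge\frac{(\operatorname{tr}K')^2}{\operatorname{tr}(K'^2+K')}.$$
Here $\operatorname{tr}K'=n\mu'$ and $\mathbb E\operatorname{tr}K'^2\le\mu'^2(n+n^2/N')$. Therefore
$$\min(n,N',n\mu')=O_P(D). \tag{4}$$
Assumption 2(a) gives $n\bar\mu\ge n^{c_0}/2$, so the degrees $1,\dots,d-m$ yield $D\ge n^c$. A single fixed degree yields $n\mu_j=O_P(D)$ if $j\ge m$, and $\min(N_j,n\mu_j)\prec D$ if $1\le j<m$. In particular,
$$b_T=O_P(nw_j)=O_P(\eta_0d^{m-j})\qquad(j\ge m). \tag{5}$$

Call a degree $j<m$ *small* if $N_j\le n/(m\log^2n)$. Degree $0$ is small. Write $K+\ell I=\Phi W\Phi^\top+K''$, where $\Phi$ collects the characters of small degree and $W$ is the diagonal matrix of their weights. Lemma 1 gives $\|K''\|\prec1$, and w.h.p. the least singular value of $\Phi$ exceeds $\sqrt n/2$. Since $\Phi W\Phi^\top R=I-K''R$, we get $\|W\Phi^\top R\|\prec n^{-1/2}$. For the other degrees $j<m$ we have $\mu_j\|\Gamma_j\|\prec1$. In both cases,
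$$\|\Phi_j\|\,\|w_j\Phi_j^\top R\|\prec1\qquad(0\le j<m). \tag{6}$$
Thus $\beta_T\prec n^{-1/2}$. We also have $\beta_T\le\|R\|\sqrt n\,\mu_j/N_j$, so
$$\beta_T\prec n^{-1/2}\min(1,D/d^j)\qquad(1\le j<m).$$

For each $T'$ with $\theta_{T'}\ne0$, apply Lemma 2 with $F=T$, $V=T'\setminus T$ and $u=\chi_{T\cap T'}\circ R\chi_T$. Since $|V|\ge m-|T\cap S|$ and the noise is independent of $X$,
$$b_T=O_P\big(\beta_T\max\{1,d^{(|T\cap S|-1)/2}\}\big).$$
This proves (a) and $b_\emptyset\prec n^{-1/2}$. For $1\le j<m$ it gives
$$b_T/\sqrt n\prec\eta_0d^{-(j-1)/2},\qquad b_T^2\prec\eta_0,$$
and $b_T^2\prec\eta_0/d$ if $j\ge2$ and $T\not\subset S$. Together with (5), $D\ge n^c$ and $c_T=\theta_T+O_P(n^{-1/2})$, these bounds give (b)–(d). ∎

### B.2 Dense Scalings Force a Large Penalty

**Lemma 6.** *W.h.p., every $\eta$ that admits a solution supported in $S$ satisfies $\eta\ge\sigma^2\eta_0/3$. If $n\asymp d^{m-1}$, it also satisfies*
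$$\eta\ge\gamma_m\tau^2\nu t/d-o_P(\eta_0),$$
*with an error term that does not depend on $\eta$.*

*Proof.* For $\xi$ supported in $S$, Lemma 5(d) gives $G(\xi)\le\sum_{T\subset S}|b_Tc_T|=o_P(d\eta_0)$. Optimality therefore implies
$$\eta|A|\ge G(\mathbf 1_A)-o_P(d\eta_0)\qquad\text{for all }A\subset[d]. \tag{7}$$
We have $G(\mathbf 1)=y^\top g(H)y/n\ge y^\top Hy/2n$. Given $X$, the variable $y^\top Hy$ has mean at least $\sigma^2D$ and variance at most $4\sigma^2$ times its mean. As $D\to\infty$, the first claim follows.

For the second claim there are three cases.

*Case 1: $\nu\le0.9$.* Lemma 1(b) gives $K\succeq(1-o_P(1))\nu I$. The matrices $K$ and $R$ commute, and $g$ increases on $[0,1]$. Hence $g(H)\succeq(0.55-o_P(1))\nu R$. By Lemma 4, $G(\mathbf 1)\ge0.55\tau^2\nu t-o_P(\nu)$. This suffices, because $\nu=O_P(d\eta_0)$.

In the other two cases $\nu>0.9$. Then $\ell<0.1$, and any $o_P(1)$ term is $o_P(d\eta_0)$.

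*Case 2: $\nu>0.9$ and $t\le0.9$.* Here
$$G(\mathbf 1)=\frac{\|y\|^2-\ell^2\|Ry\|^2}{2n}\ge0.495\tau^2-o_P(1),$$
and $\gamma_m\nu t\le0.495$.

*Case 3: $\nu>0.9$ and $t>0.9$.* Let $\rho^m=\frac{2m-2}{2m-1}$. Let $A$ contain each coordinate independently with probability $\rho$, and put $K_A=\sum_Tw_T(\mathbf 1_A)\chi_T\chi_T^\top$. By (3) and (6), $\max_A\|K_AR\|\prec1$, and the same holds for the part of each degree $j<m$. The quadratic form $y\mapsto\mathbb E_AG(\mathbf 1_A)$ is unchanged by column permutations. So Lemma 4 gives
$$\mathbb E_AG(\mathbf 1_A)=\tau^2\,\mathbb E_A\Psi(K_AR)+o_P(1),\qquad\Psi(Q)=\frac{\operatorname{tr}Q-\frac12\|Q\|_F^2}n. \tag{8}$$

*Reduction to degree $m-1$.* Write $w=w_{m-1}$, $\Phi=\Phi_{m-1}$, and
$$L_A=w\sum_{T\subset A,\ |T|=m-1}\chi_T\chi_T^\top,\qquad L=w\Phi\Phi^\top,\qquad R_0=(I+L)^{-1}.$$
Note that $\|L_A\|\le\|L\|\prec1$. We simplify $K_AR$ in four steps. Each causes an error $\prec d^{-1/2}$ in the norm $(\mathbb E_A\|\cdot\|_F^2/n)^{1/2}$, and so changes (8) by $o_P(1)$.

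1. Drop the degrees at most $m-2$. They have total rank $O(n/d)$.
2. Replace the part of $K_A$ of degrees at least $m$ by its diagonal $h_AI$. The expected squared Frobenius norm of the remainder is at most $n^2\sum_{j\ge m}\mu_j^2/N_j=O(n/d)$.
3. By symmetry, the part of degree $m-1$ is $\phi_AL_A$ for a scalar $\phi_A$. Replace $h_A$ and $\phi_A$ by their means $h\in[\nu\rho^m,1]$ and $\phi\in[0,1]$. Indeed, each is a nonnegative combination, of total weight at most one, of functions $\binom{|A|-i}{j}/\binom{d-i}{j}$ with $i\in\{0,m-1\}$. These are $C/d$-Lipschitz on $m\le|A|\le(1+\rho)d/2$, uniformly in $j$. So both variances are $O(1/d)$.
4. Replace $R$ by $R_0$. By (3), their difference is a bounded matrix of rank $O(n/d)$ plus a matrix of norm $\prec d^{-1/2}$. In particular, $\operatorname{tr}R_0/n=t+o_P(1)$.

With $q=\rho^{m-1}$ we have $\mathbb E_AL_A=qL$, and therefore
$$\mathbb E_A\Psi(K_AR)=\Psi\big(\phi q(I-R_0)+hR_0\big)-\frac{\phi^2}{2n}\mathbb E_A\|(L_A-qL)R_0\|_F^2+o_P(1). \tag{9}$$
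By concavity of $g$, applied to each eigenvalue of $R_0$, the first term is at least $(1-t)g(\phi q)+t\,g(h)-o_P(1)$.

*The variance term.* For each $j$, the columns $\chi_T$ of $\Phi$ with $T\ni j$ form, up to row signs, a submatrix of $\Phi_{m-2}$. Lemma 1(a) gives $\|\Phi_{m-2}\|^2=(1+o_P(1))n$. By Efron–Stein,
$$\begin{aligned}\frac1n\mathbb E_A\|(L_A-qL)R_0\|_F^2&\le\frac{\rho(1-\rho)}n\sum_j\mathbb E_A\|(L_{A\cup\{j\}}-L_{A\setminus\{j\}})R_0\|_F^2\\&\le(1+o_P(1))(m-1)(1-\rho)\,q\,\|w\Phi^\top R_0\|_F^2 .\end{aligned}\tag{10}$$
Let $\Sigma=w(I+w\Phi^\top\Phi)^{-1}$. Then $\|w\Phi^\top R_0\|_F^2=\operatorname{tr}\Sigma\Phi^\top\Phi\Sigma\le\operatorname{tr}\Sigma$.

Let $\psi_i$ be the $i$th row of $\Phi$, and define $\Sigma_{-i}$ with that row removed. The Sherman–Morrison formula gives
$$(I-R_0)_{ii}=\frac{z_i}{1+z_i},\qquad z_i=\psi_i^\top\Sigma_{-i}\psi_i.$$
Given the other rows, $z_i$ has mean $\operatorname{tr}\Sigma_{-i}\ge\operatorname{tr}\Sigma$.

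Its conditional variance is small (compare [14]). Let $P_j$ project onto the coordinates $T\ni j$. Flipping $x_{ij}$ changes $z_i$ by $-4\psi_i^\top P_j\Sigma_{-i}(I-P_j)\psi_i$. We have
$$\|P_j\psi_i\|^2=(m-1)N_{m-1}/d,\qquad \sum_jP_j=(m-1)I,\qquad \|\Sigma_{-i}\|\le w.$$
So Efron–Stein bounds the variance by $C\mu_{m-1}^2/d=o(1)$. Averaging over $i$ gives
$$1-t\ge\frac{\operatorname{tr}\Sigma}{1+\operatorname{tr}\Sigma}-o_P(1),\qquad\text{so}\qquad\operatorname{tr}\Sigma\le\frac{1-t}t+o_P(1).$$

*Conclusion.* We have $(m-1)(1-\rho)\le-\log\rho^m\le\log\frac32<t$. By (10), the subtracted term in (9) is at most $\frac12\phi q(1-t)+o_P(1)$, and hence at most $(1-t)g(\phi q)+o_P(1)$. Also $g(h)\ge g(\nu\rho^m)\ge\nu g(\rho^m)=\nu\rho\gamma_m$. Thus
$$\mathbb E_AG(\mathbf 1_A)\ge\rho\gamma_m\tau^2\nu t-o_P(1).$$
Averaging (7) over $A$ completes the proof. ∎

### B.3 Spurious Main Effects

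A relevant variable might be selected through a chance linear correlation with $y$. The next lemma supplies an irrelevant variable with a much stronger one.

**Lemma 7.** *For every $p\in(0,1)$ there is $a\in(0,1)$ with the following property. For every $\Lambda\ge1$ there is a fixed set $\mathcal I$, disjoint from $S$, such that with probability at least $1-p$ for large $d$, some $l\in\mathcal I$ satisfies*
$$|c_l|\ge\Lambda/\sqrt n,\qquad\operatorname{sign}(c_l)\,b_l\ge a\max_{j\in S}\beta_j .$$

*Proof.* For a fixed $\mathcal I$, let $\Pi$ project onto the span of $\{\chi_l:l\in\mathcal I\}$. Put
$$u_l=\frac{R\chi_l}{\|R\chi_l\|},\qquad r_l=\frac{u_l^\top\chi_l}{\sqrt n}\ge0,\qquad Z_l=\sqrt n\,c_l,\qquad W_l=u_l^\top(I-\Pi)y .$$
The vectors $\chi_l/\sqrt n$ are asymptotically orthonormal. By Lemma 2, $u_l^\top\chi_{l'}/\sqrt n=o_P(1)$ for $l\ne l'$. Hence
$$b_l=\beta_l\,(r_lZ_l+W_l+o_P(1)). \tag{11}$$
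Given $X$, the vectors $Z$ and $W$ are independent and Gaussian. Moreover $\operatorname{Cov}Z=\sigma^2I+o_P(1)$ and $\operatorname{Var}W_l=\sigma^2(1-r_l^2)+o_P(1)$.

For $a\le1/4$, call $l$ *good* if

1. $\beta_l\ge\max_{j\in S}\beta_j$;
2. $|\mathbb E[Z_l\mid X]|\le1/a$;
3. $\max(r_l,|W_l|)\ge2a$.

Let $\kappa=p/8s$ and $|\mathcal I|\ge1/\kappa$. The variables $\beta_1,\dots,\beta_d$ are exchangeable. So condition 1 holds for at least $\kappa|\mathcal I|$ indices, except with probability at most $s(\kappa+1/|\mathcal I|)\le p/4$.

A given index violates condition 2 with probability at most $\tau^2a^2$, by Chebyshev's inequality. It violates condition 3 with probability at most $2a/\sigma+o(1)$, by the bound on the Gaussian density. Choose $a$ so that $\tau^2a^2+2a/\sigma\le\kappa p/8$. By Markov's inequality, at least $\kappa|\mathcal I|/2$ indices are good with probability at least $1-p/2-o(1)$.

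Goodness is determined by $(X,W)$. Given $(X,W)$, the events $\operatorname{sign}(W_l)Z_l\ge\Lambda$, with $\operatorname{sign}0=1$, are asymptotically independent. For good $l$, their probabilities have a positive lower bound that depends only on $a$, $\Lambda$ and $\sigma$. If $|\mathcal I|$ is large, one of them occurs at a good index, outside a further probability $p/4+o(1)$. By (11), that index has the required properties. ∎

## Appendix C. Proofs of the Theoretical Results

Let $F(\xi)=\sum_{|T|=m}\theta_T^2\xi^T$. Write $\xi_A$ for $\xi$ with the coordinates outside $A$ set to zero. Then
$$F(\mathbf 1_S)-F(\xi)\ge\Delta\|\mathbf 1_S-\xi_S\|_1 . \tag{12}$$
At the vertices of $[0,1]^d$ this is (1), and both sides are multilinear.

Let $B$ attain the minimum in (1). Applying (12) to $\xi_B+\mathbf 1_{S\setminus B}$ gives
$$\sum_{|T|=m,\ T\cap B\ne\emptyset}\theta_T^2\xi^T\le F(\xi_B+\mathbf 1_{S\setminus B})-F(\mathbf 1_{S\setminus B})\le\Delta\|\xi_B\|_1 . \tag{13}$$

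### C.1 Proof of Theorem 1

By passing to subsequences, assume that either $n=o(d^{m-1})$ or $n\asymp d^{m-1}$. Put
$$\eta_1=\frac{\Delta\nu tn}N=\frac n{n^*}\cdot\frac{\gamma_m\tau^2\nu t}d .$$
In the first case $\eta_1=o_P(\eta_0)$. So in both cases Lemma 6 shows that, w.h.p., every $\eta$ admitting a solution with support $S$ satisfies
$$\eta_0\le3\eta/\sigma^2,\qquad\eta_1\le(1-\epsilon)\eta+o_P(\eta_0). \tag{14}$$

Fix $p\in(0,1)$. By Lemma 5(a), there is $C_1\ge1$ such that, with probability at least $1-p$ for large $d$,
$$\sqrt n|c_j|\le C_1/2,\qquad |b_j|\le C_1\beta_j\qquad\text{for all }j\in S.$$
Take $a$ from Lemma 7 and put $a_1=a/C_1$. Choose $\Lambda$ so that
$$a_1(\Lambda-1-8C_1)/C_1-4s/\epsilon>s, \tag{15}$$
and take $\mathcal I$ and $l$ from Lemma 7. We work on the intersection of these events, which has probability at least $1-2p-o(1)$.

*Expansion of the objective.* Let $\xi'$ be supported in $S\setminus B$ and $\zeta$ in $B\cup\mathcal I$. All error terms below are uniform in $\xi'$ and $\zeta$. Put $\delta_T=\pi_T(\xi'+\zeta)-\pi_T(\xi')\ge0$. Then
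$$G(\xi'+\zeta)-G(\xi')=\sum_{T\subset S\cup\mathcal I}\delta_Tb_Tc_T'-\frac12\Big\|\sum_{T\subset S\cup\mathcal I}\delta_Tb_T\chi_T\Big\|_n^2, \tag{16}$$
where, by Lemma 5(d),
$$c_T'=\langle y-\hat f_{\xi'},\chi_T\rangle_n=c_T-\pi_T(\xi')b_T+o_P(n^{-1/2}).$$
W.h.p. the squared norm in (16) lies between $\frac12$ and $2$ times $\sum_T\delta_T^2b_T^2$.

Let $\delta_T^\circ$ be the part of $\delta_T$ that comes from monomials with support exactly $T$. Each monomial changes by at most $\|\zeta\|_1$. By permutation invariance, those with odd set $T$ and a prescribed larger support inside $S\cup\mathcal I$ carry a fraction $O(1/d)$ of $w_{|T|}$. Hence
$$0\le\delta_T-\delta_T^\circ\le C\|\zeta\|_1/d .$$
By Lemma 5(d), these differences contribute $o_P(\eta_0)\|\zeta\|_1$, both to the linear term of (16) and to $\sum_T\delta_T^2b_T^2$.

We have $\delta_T^\circ\le\|\zeta\|_1$. Also $\delta_T^\circ=0$ unless $T$ meets the support of $\zeta$, in which case $\pi_T(\xi')=0$. Such sets $T$ are of three types.

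- If $T=\{j\}$, then $\delta_T^\circ=\pi(\zeta_j)$. Here $\pi$ is continuous, $\pi(0)=0$, and $\pi$ does not depend on $j$.
- If $|T|\ge2$ and $|T|\ne m$, then $b_Tc_T'=o_P(\eta_0)$ by Lemma 5(b) and (c).
- If $|T|=m$, then $b_Tc_T'=w_mnt\,\theta_T^2+o_P(\eta_0)$ by Lemmas 4 and 5. Moreover $w_m\delta_T^\circ\le(\nu/N)(\xi'+\zeta)^T$.

*The variables in $B$ must rely on a main effect.* Suppose that $\hat\xi$ is a solution with support $S$. Take $\xi'=\hat\xi_{S\setminus B}$ and $\zeta=\hat\xi_B\ne0$. For $j\in B$ put
$$z_j=\pi(\hat\xi_j)|b_j|,\qquad q_j=C_1z_j/\sqrt n-z_j^2/4 .$$
Optimality, (13), (14) and (16) give
$$\begin{aligned}0\le G(\hat\xi)-G(\xi')-\eta\|\hat\xi_B\|_1&\le\sum_{j\in B}q_j+(\eta_1-\eta+o_P(\eta_0))\|\hat\xi_B\|_1\\&\le\sum_{j\in B}q_j-\frac{\epsilon\eta}2\|\hat\xi_B\|_1 .\end{aligned}$$
Let $j$ maximize $q_j$. The objective at $\hat\xi$ exceeds that at $\xi'$ by at most $sq_j$, and
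$$0<\eta\|\hat\xi_B\|_1\le2sq_j/\epsilon,\qquad z_j<4C_1/\sqrt n,\qquad q_j\le C_1z_j/\sqrt n .$$

*An irrelevant variable does better.* Since $|b_l|\ge a_1|b_j|$, there is $u\in[0,\hat\xi_j]$ with $\pi(u)|b_l|=a_1z_j$. Apply (16) with $\zeta=u\mathbf 1_{\{l\}}$. Every $T\ni l$ has $\theta_T=0$, and Lemma 5(b) gives $b_T^2=o_P(\eta_0)$ if also $|T|\ge2$. Therefore
$$\begin{aligned}G(\xi'+u\mathbf 1_{\{l\}})-G(\xi')-\eta u&\ge\frac{a_1z_j(\Lambda-1)}{\sqrt n}-2a_1^2z_j^2-2\eta u\\&\ge\Big(\frac{a_1(\Lambda-1-8C_1)}{C_1}-\frac{4s}\epsilon\Big)q_j .\end{aligned}$$
By (15) this exceeds $sq_j$, which contradicts the optimality of $\hat\xi$. Since $p$ was arbitrary, the theorem follows. ∎

### C.2 Proof of Theorem 2

We first record facts about $k=k_m$ that hold for every $\ell\ge0$. Here $K=\Gamma_m$. By Lemma 1(b),
$$R=\frac{I+\Xi}{1+\ell},\qquad \|\Xi\|\prec\frac{\sqrt{n/N}}{1+\ell}.$$
Put $\varkappa=n/(N(1+\ell))$ and $e_T=\chi_T^\top\Xi y/n$. With $T$ ranging over $m$-sets,
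$$b_T=\varkappa(c_T+e_T),\qquad\sum_Te_T^2\prec\frac1{(1+\ell)^2},\qquad\max_T|e_T|=o_P(1), \tag{17}$$
$$\sum_Tb_T^2=\frac{(Ry)^\top\Gamma_mRy}N=O_P\Big(\frac n{N(1+\ell)^2}\Big). \tag{18}$$
Equation (18) proves the last assertion of the theorem. Given $y$, Hoeffding's inequality shows that
$$\max_{T\not\subset S}c_T^2=O_P(n^{-1}\log d). \tag{19}$$
Write $\hat f_\xi=f_1+f_2$, where $f_1=\hat f_{\xi_S}$. Both parts are multilinear in $\xi$. At a vertex whose support outside $S$ is $A$, the function $f_2$ has at most $C|A|^m$ terms.

Now take the parameters of Theorem 2, so that $\varkappa\sim n/N\asymp1/d$. Put
$$\rho=\|\xi_{S^c}\|_1/d,\qquad h(\xi)=\frac1N\sum_{T\subset S^c}\xi^T.$$
Maclaurin's inequality gives $h(\xi)\le\rho^m$. We claim that, uniformly in $\xi$,
$$\langle y,f_2\rangle_n=\tau^2h(\xi)+o_P(1)\rho,\qquad\|f_2\|_n=o_P(1)\rho d . \tag{20}$$
By multilinearity and convexity of the norm, it suffices to check vertices with $|A|=\rho d\ge1$. There $\langle y,f_2\rangle_n=\varkappa\sum(c_T^2+e_Tc_T)$, summed over the terms of $f_2$. This sum has three parts.

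- By (17), (19) and Cauchy–Schwarz, $\varkappa\sum|e_Tc_T|\prec\varkappa\sqrt{|A|^m/n}\prec d^{-1/2}\rho$.
- At most $C|A|^{m-1}$ of the sets meet $S$. Their contribution to $\varkappa\sum c_T^2$ is $\prec\rho/d$.
- The rest is $\varkappa\sum_{T\subset A}c_T^2$. If $\rho\le d^{-1/8}$, this term and $h(\xi)$ are both $\prec\rho^m\le d^{-1/8}\rho$. Otherwise, condition on $y$ and apply Lemma 3 to the columns outside $S$, with $a=y/\sqrt n$, $i=1$ and $j=m-1$. This gives
$$\max_A\Big|\sum_{T\subset A}(nc_T^2-\|y\|_n^2)\Big|\le d^{m/2}\|\mathsf Z\|=O_P(d^{m-1/4}),$$
which is $o_P(\rho N)$ in this range.

This proves the first part of (20). The second follows from
$$\|f_2\|_n^2\le\frac Nn\|\Gamma_m\|\sum b_T^2\prec\frac1d+\rho^m,$$
where the sum is again over the terms of $f_2$.

Since $\|f_1\|_n=O_P(1/d)$, (20) also gives $\langle f_1,f_2\rangle_n=o_P(1)\rho$.

*The region $\rho\ge1/2$.* Let $P=\langle y,\hat f_\xi\rangle_n=\tau^2h(\xi)+o_P(1)$. By Cauchy–Schwarz,
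$$G(\xi)\le P-\frac{P^2}{2\|y\|_n^2}\le\tau^2g(\rho^m)+o_P(1)\le\gamma_m\tau^2\rho+o_P(1).$$
W.h.p. this is less than $\eta\rho d$, so $\xi$ is worse than $0$.

*The region $0<\rho\le1/2$.* Here
$$G(\xi)-G(\xi_S)\le\langle y-f_1,f_2\rangle_n\le(\tau^2/2+o_P(1))\rho .$$
As $\gamma_m>1/2$, w.h.p. this is less than $\eta\rho d$. So $\xi$ is worse than $\xi_S$.

*The region $\rho=0$.* By (17), $G(\xi_S)/\varkappa-F(\xi)$ is a polynomial in $s$ variables, of bounded degree, with $o_P(1)$ coefficients. So (12) gives
$$G(\mathbf 1_S)-G(\xi_S)\ge\varkappa(\Delta-o_P(1))\|\mathbf 1_S-\xi_S\|_1 . \tag{21}$$
Finally, $\varkappa\Delta\ge(1+\epsilon-o(1))\gamma_m\tau^2/d$, which exceeds $\eta$ by a constant factor. Hence $\mathbf 1_S$ is the unique solution. ∎

### C.3 Proof of Theorem 3

Primes refer to the second sample. We use (17)–(19) with $\ell=\sqrt n$.

*Proof of (i).* Inequality (21) holds for $G'$ by the same argument, and $\eta=\varkappa\Delta/2$. Moreover,
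$$G'(\xi)-G'(\xi_S)\le\langle y'-f_1,f_2\rangle_n',$$
and $f_1$ has $o_P(1)$ coefficients. So it suffices to prove, uniformly in $\xi$, that
$$\langle\tilde y,f_2\rangle_n'=o_P(\varkappa)\|\xi_{S^c}\|_1 \tag{22}$$
when $\tilde y$ is $y'$ or one of the vectors $\chi_{T}'$ with $T\subset S$. Each such $\tilde y$ is independent of the columns outside $S$, and $\|\tilde y\|_\infty\prec1$.

By multilinearity, consider a vertex whose support outside $S$ is $A\ne\emptyset$. Let $\tilde c_T=\langle\tilde y,\chi_T'\rangle_n'$, which also satisfies (19). The errors $e_T$ contribute
$$\varkappa\sum|e_T\tilde c_T|\prec\varkappa|A|^{m/2}/n\le\varkappa|A|d^{-1/2}.$$

It remains to treat the terms $c_T\tilde c_T$, grouped by $U=T\cap S$. Fix $U$ and let $r=m-|U|\ge1$. Put $a=y\circ\chi_U$, $a'=\tilde y\circ\chi_U'$ and $C_V=\sum_ia_ix_i^V$. We must show that
$$Y_A=n^2\sum_{V\subset A,\ |V|=r}c_{U\cup V}\,\tilde c_{U\cup V}=\sum_{l=1}^na_l'\sum_{V\subset A,\ |V|=r}C_V\,(x_l')^V$$
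is $o_P(n^2)|A|$, uniformly in $A$.

Condition on everything except the columns of $X'$ outside $S$. Then $Y_A$ is a polynomial of the kind in (F3). We bound the norms of its array $\mathsf A$.

For the partition with one block, (19) gives $\|\mathsf A\|_{\mathcal P}\prec n|A|^{r/2}$.

For a partition with $q\ge2$ blocks, merge them into two groups of $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$ blocks. This can only increase the norm. The larger group contains $b\le r-\lfloor q/2\rfloor$ indices, so
$$q+b\le(3m+1)/2 .$$
The resulting matrix is block diagonal in $l$. Up to a constant, each block is $a_l'$ times a submatrix of $\sum_ia_iM(x_i)$. Here $M(x)$ is indexed by $b$-tuples and $(r-b)$-tuples from $S^c$. Its entry is the product of the $r$ coordinates of $x$ if the indices are distinct, and zero otherwise.

We have $\mathbb EM=0$ and $\|M\|\le d^{r/2}$. Orthogonality of distinct characters gives $\|\mathbb EMM^\top\|,\|\mathbb EM^\top M\|\le Cd^b$. By matrix Bernstein, simultaneously for all $A$,
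$$\|\mathsf A\|_{\mathcal P}\prec\sqrt{nd^b}+d^{r/2}.$$

Apply (F3) with $p=3|A|\log d$. Markov's inequality gives $|Y_A|\le e\|Y_A\|_{L^p}$ except with probability $d^{-3|A|}$, so a union bound over $A$ is possible. We obtain
$$\max_A\frac{|Y_A|}{|A|}\prec nd^{(m-1)/2}+\sqrt n\,d^{3(m-1)/4}+d^{m-1}\le3n^2d^{-\epsilon}.$$
This proves (22). ∎

*Proof of (ii).* Let $i$ and $l$ be the first indices with $y_i\in[1,2]$ and $y_l'\in[1,2]$. They exist w.h.p. and are independent of the columns outside $S$. Put
$$A=\{j\notin S:x_{ij}=x_{lj}'\},$$
so that $|A|/d\to1/2$ in probability. Scaling by $\mathbf 1_A$ makes $x_l'$ coincide with $x_i$. Thus
$$\hat f_{\mathbf 1_A}(x_l')=\sum_{i'}(Ry)_{i'}\,k_m(x_{i'},\mathbf 1_A\circ x_i).$$
The kernel value at $i'=i$ is $\binom{|A|}m/N=2^{-m}+o_P(1)$. The squares of the other kernel values have expected sum at most $n/N$. Since $n^2/N=o(1/d)$ and $\|\Xi y\|=o_P(1)$, Cauchy–Schwarz gives
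$$(1+\ell)\hat f_{\mathbf 1_A}(x_l')=2^{-m}y_i+o_P(1).$$

Condition on the first sample, on $y'$ and on $x_l'$. The values of $\hat f_{\mathbf 1_A}$ at the other points of the second sample are independent and centered, with variance at most $\sum_Tb_T^2$. By (18), they contribute $o_P(1/\ell)$ to $nG'(\mathbf 1_A)$. The quadratic term at $x_l'$ is $O_P(\ell^{-2})$. Hence
$$G'(\mathbf 1_A)\ge\frac{2^{-m}-o_P(1)}{n(1+\ell)}. \tag{23}$$

For $\xi$ supported in $S$ we have $G'(\xi)\le O_P(\varkappa)\|\xi\|_1$. Suppose that a solution has support $S$. Comparison with $0$ gives $\eta\le O_P(\varkappa)$. Comparison with $\mathbf 1_A$ then gives $G'(\mathbf 1_A)\le O_P(\varkappa d)$. W.h.p. this contradicts (23), because $\varkappa d\cdot n(1+\ell)=n^2d/N\to0$. ∎
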